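# Weakly Continuous Monotone Self-Mappings of Convex Sets in Hilbert Space Are Norm Continuous

Claude

*Autonomous unpublished manuscript*

We study the mapping $g$ in the general variational inequality and fixed point problem of Liou, Yao, Tseng, Lin, and Yang, which is assumed to be strongly monotone and weakly continuous, with no assumption of norm continuity. We prove that every sequentially weakly continuous monotone mapping of a convex subset of a real Hilbert space into itself is norm continuous. For operators from a real Banach space $X$ into $X^*$, monotonicity and sequential weak-to-weak\* continuity force norm continuity if and only if $X$ contains no isomorphic copy of $\ell^1$. At interior points of the domain in Hilbert space, we obtain an asymptotic Hölder estimate along weakly convergent sequences, with the optimal exponent $1/3$. As an application, if $A:H\to H$ is monotone, sequentially weakly continuous, and bounded away from zero at infinity, then every sequence with $Ax_n\to0$ has a strongly convergent subsequence.

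## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and consider mappings $g,S:C\to C$ and $A:C\to H$. Liou, Yao, Tseng, Lin, and Yang [1] combined the general variational inequality of Noor [2] with a fixed point constraint. Their problem asks for $x^*\in C$ satisfying

$$\langle Ax^*,g(x)-g(x^*)\rangle\ge0\quad\forall x\in C,\qquad g(x^*)\in\operatorname{Fix}(S).\tag{GVF}$$

They proved strong convergence of an iterative method for (GVF) under the following hypothesis on $g$:

$$g:C\to C\ \text{ is weakly continuous, strongly monotone, and onto.}\tag{1.1}$$

This hypothesis says nothing about continuity of $g$ in norm. Strong monotonicity makes $g^{-1}$ Lipschitz, but for $g$ itself (1.1) directly gives only that $x_n\to x$ implies $g(x_n)\rightharpoonup g(x)$. Moreover, there are discontinuous weakly continuous mappings, and there are discontinuous strongly monotone bijections (Example 3.4). This raises the following question.

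*Can a mapping satisfying (1.1) be discontinuous in norm?*

Continuity of monotone operators has been studied since the beginning of the theory. Kato [3] and Browder [4] showed that locally bounded hemicontinuous monotone operators on open sets are demicontinuous, and Rockafellar [5] proved that local boundedness in the interior of the domain is automatic. The general results on *norm* continuity are generic. Fitzpatrick [6] obtained norm continuity on a dense $G_\delta$ set in a class of spaces that includes the reflexive ones, and Kenderov obtained it in all Asplund spaces; see [7]. The closest result to our question is due to Veselý [8]. It implies that, in any Banach space, a norm-to-weak continuous monotone operator on an open set is norm continuous on a dense $G_\delta$ subset. These theorems say nothing about a prescribed point, such as a solution of (GVF), or about sets $C$ with empty interior.

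In this paper we show that weak continuity removes the exceptional set altogether. Let $T$ be monotone and weakly continuous, in the sequential sense of Section 2, on a convex subset $C$ of a real Banach space $X$. We prove that $T$ is norm continuous at every point of $C$ in each of the following cases:

(i) $X$ is a Hilbert space and $T(C)\subset C$;

(ii) $X$ contains no isomorphic copy of $\ell^1$ and $C$ has nonempty interior.

Case (i) answers the question in the negative, using neither strong monotonicity nor surjectivity. The condition on $X$ in (ii) is also necessary. If $x$ is an interior point of $C$ in a Hilbert space, we further prove that there is a constant $c$ such that

$$\limsup_{n\to\infty}\|Tx_n-Tx\|\le c\Big(\limsup_{n\to\infty}\|x_n-x\|\Big)^{1/3}\tag{1.2}$$

whenever $x_n\rightharpoonup x$ within a fixed ball of $C$ centered at $x$. The exponent is optimal, even under (1.1). From (1.2) we deduce compactness and strong convergence results for monotone equations. To our knowledge, these results are new.

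The main step is inequality (3.1) below, which holds in every Banach space. Its proof is a gliding hump argument with a decreasing sequence of scales. The passage from (3.1) to the condition on $\ell^1$ follows Ørno [9]. The counterexample in spaces containing $\ell^1$ is an adaptation of ideas of Ørno [9] and of Borwein and Fabian [10].

## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $H$ is a real Hilbert space identified with its dual. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, $\mathbb B(x,r)$ for a closed ball, and $e_n$ for the unit vectors of $\ell^p$. "Continuous" without qualification means norm-to-norm continuous, and "$X$ contains $\ell^1$" refers to an isomorphic copy.

Let $C\subset X$ be convex. A mapping $T:C\to X^*$ is *monotone* if

$$\langle Tx-Ty,x-y\rangle\ge0,\quad x,y\in C,\tag{2.1}$$

and *$\gamma$-strongly monotone*, where $\gamma>0$, if the right side can be replaced by $\gamma\|x-y\|^2$. We call $T$ *weakly continuous* if, for $x_n,x\in C$,

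$$x_n\rightharpoonup x\quad\Longrightarrow\quad\langle Tx_n,z\rangle\to\langle Tx,z\rangle\quad\forall z\in X.\tag{2.2}$$

This sequential property is the one used in [1], and it follows from topological weak-to-weak\* continuity. We call $T$ *demicontinuous* if the conclusion of (2.2) holds whenever $x_n\to x$.

By the uniform boundedness principle, the sequence $\{Tx_n\}$ in (2.2) is bounded. Hence a weakly continuous mapping is bounded on a relative neighborhood of each point of $C$. If $X$ is reflexive, it is bounded on every closed ball contained in $C$.

For $C\subset H$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly $g$-monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,g(x)-g(y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad x,y\in C.\tag{2.3}$$

Let $1<p<\infty$ and $D\ge1$. We say that $X$ has *upper $p$-estimates with constant $D$* if every weakly null sequence in $\mathbb B(0,1)$ has a subsequence $\{z_i\}$ such that

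$$\Big\|\sum_i\lambda_iz_i\Big\|\le D\Big(\sum_i|\lambda_i|^p\Big)^{1/p}\tag{2.4}$$

for all finitely supported real sequences $\{\lambda_i\}$. Approximation by disjointly supported vectors shows that $\ell^p$ has this property for every $D>1$. The same is therefore true of Hilbert spaces, with $p=2$.

The next section uses three known facts.

**Lemma 2.1** (see [9]). *Suppose that $X$ does not contain $\ell^1$. Let $\{y_n\}\subset X^*$ be weak\* null, with $\|y_n\|\to\eta$. Then there are a subsequence $\{y_{n_i}\}$ and a weakly null sequence $\{z_i\}\subset\mathbb B(0,1)$ such that $\langle y_{n_i},z_i\rangle\to\eta/2$.*

*Proof.* Choose $u_n\in\mathbb B(0,1)$ with $\langle y_n,u_n\rangle\to\eta$. By Rosenthal's theorem [11], every bounded sequence in $X$ has a weakly Cauchy subsequence, so we may assume that $\{u_n\}$ is weakly Cauchy. Choose $n_0<n_1<\cdots$ with $|\langle y_{n_i},u_{n_{i-1}}\rangle|\le1/i$, and put $z_i=(u_{n_i}-u_{n_{i-1}})/2$. □

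**Lemma 2.2** (see [9, 12]). *If $X$ contains $\ell^1$, then there are a bounded linear operator $Q:X\to\ell^2$ and a bounded sequence $\{f_n\}\subset X$ such that $Qf_n=e_n$ and $Q$ maps weakly convergent sequences to norm convergent sequences.*

*Proof.* Let $\{f_n\}$ be equivalent to the unit vector basis of $\ell^1$, and let $r_n$ be the Rademacher functions. Since $L^\infty[0,1]$ is injective, the assignment $f_n\mapsto r_n$ extends to a bounded linear operator from $X$ into $L^\infty[0,1]$. Compose it with the inclusion into $L^2[0,1]$ and then with $h\mapsto(\int_0^1hr_n)_n$. The inclusion is 2-summing, so it maps weakly convergent sequences to norm convergent ones [12, Chapter 2]. □

**Lemma 2.3** (see [13, Chapters 20, 21, and 23]). *Every demicontinuous monotone mapping $H\to H$ is maximal monotone. If $B:H\to2^H$ is maximal monotone and $\lambda>0$, then the following hold.*

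(i) *$J_\lambda=(I+\lambda B)^{-1}$ is nonexpansive and defined on all of $H$.*

(ii) *$B_\lambda=(I-J_\lambda)/\lambda$ is monotone. If $y\in Bx$, then $\|B_\lambda x\|\le\|y\|$ and $B_\lambda(x+\lambda y)=y$.*

(iii) *$B$ is locally bounded at a point $x\in\overline{\operatorname{dom}B}$ if and only if $x\in\operatorname{int}\operatorname{dom}B$.*

## 3. Main Results

We begin with the continuity theorem and then turn to its quantitative form.

**Theorem 3.1.** *Let $C$ be a nonempty convex subset of a real Banach space $X$, and let $T:C\to X^*$ be monotone and weakly continuous. If $x_n\to x$ and $v_n\rightharpoonup v$, where all these points belong to $C$, then*

$$\limsup_{n\to\infty}\langle Tx_n-Tx,v_n\rangle\le0.\tag{3.1}$$

*Consequently, $T$ is continuous on $C$ in each of the following cases:*

(i) *$X$ is a Hilbert space and $T(C)\subset C$;*

(ii) *$X$ does not contain $\ell^1$ and $C$ has nonempty interior.*

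*Proof.* Since $\langle Tx_n-Tx,x\rangle\to0$, we may translate and assume in the proof of (3.1) that $x=0$ and $T0=0$. Put

$$K=\operatorname{conv}\{0,v,v_1,v_2,\dots\}\subset C.$$

This set is bounded. After multiplying $v$ and all $v_n$ by a common small positive factor, we may assume that $T$ is bounded on $K$. After multiplying $T$ by a positive constant, we have

$$|\langle Tu,w\rangle|\le1,\quad u,w\in K.\tag{3.2}$$

Also, by (2.2),

$$\lim_{t\downarrow0}\ \sup_{u\in tK}|\langle Tu,v\rangle|=0.\tag{3.3}$$

Suppose that (3.1) fails. Passing to a subsequence, we find $\eta\in(0,1]$ such that $\langle Tx_n,v_n\rangle\ge\eta$ for all $n$. Define

$$N(s,w)=\langle T(sw),w\rangle\quad(0<s\le1,\ w\in K),\qquad V_m=\operatorname{conv}\{v_j:j\ge m\}.$$

We will find $s_0$ and a subsequence of $\{v_n\}$ such that $N(s_0,\cdot)\ge\eta/2$ on its whole convex hull, while $N(s_0,v)<\eta/2$.

*Step 1.* For fixed $s\in(0,1]$ and $\varepsilon>0$, all sufficiently large $n$ satisfy

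$$N(s,\lambda v_n)\ge\lambda\eta-\varepsilon\quad\forall\lambda\in[0,1].\tag{3.4}$$

Indeed, monotonicity at the points $s\lambda v_n$ and $x_n$ gives

$$N(s,\lambda v_n)\ge\lambda\langle Tx_n,v_n\rangle+\frac1s\langle T(s\lambda v_n)-Tx_n,x_n\rangle.$$

The last term tends to zero uniformly in $\lambda$, because $x_n\to0$ and both $T(K)$ and $\{Tx_n\}$ are bounded.

*Step 2.* Let $\sigma\in(0,1]$ and $\varepsilon\in(0,1/2]$. We claim that there is $s\in(0,1]$ with the following property. For every $n$ there is $m$ such that

$$N(\sigma,a+w)\ge N(s,a)+N(s,w)-13\varepsilon\tag{3.5}$$

whenever

$$a=\lambda v_n,\qquad w\in\mu V_m,\qquad\lambda,\mu\ge0,\qquad\lambda+\mu\le1.\tag{3.6}$$

By (3.3), choose $t\in(0,\varepsilon\sigma]$ such that

$$|\langle Tu,v\rangle|\le\varepsilon^2\quad\forall u\in tK,\tag{3.7}$$

and put $s=\varepsilon t$. Fix $n$. With data as in (3.6), associate the points

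$$u=t(2\varepsilon a+w),\qquad\bar u=t(2\varepsilon a+\mu v).$$

The points $u,\bar u,sa,sw$ all belong to $tK$. We can choose $m$ so that

$$|\langle Tu-T\bar u,v_n\rangle|\le\varepsilon\tag{3.8}$$

for all data satisfying (3.6). Otherwise, for every $m$ there would be $\lambda_m$, $\mu_m$, and $w=\mu_m\tilde w_m$, with $\tilde w_m\in V_m$, violating (3.8). We have $\tilde w_m\rightharpoonup v$, and along a subsequence $\lambda_m\to\lambda$ and $\mu_m\to\mu$. The corresponding points $u$ and $\bar u$ then converge weakly to the same point $t(2\varepsilon\lambda v_n+\mu v)\in C$. This contradicts (2.2).

We now apply monotonicity three times. Since $\bar u-sa=t(\varepsilon a+\mu v)$, (3.7) gives

$$\varepsilon\langle T\bar u-T(sa),a\rangle\ge-\mu\langle T\bar u-T(sa),v\rangle\ge-2\varepsilon^2.$$

Together with (3.8), this yields

$$\langle Tu,a\rangle\ge N(s,a)-3\varepsilon.\tag{3.9}$$

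Since $u-sw=t(2\varepsilon a+(1-\varepsilon)w)$, (3.2) gives

$$(1-\varepsilon)\langle Tu-T(sw),w\rangle\ge-2\varepsilon\langle Tu-T(sw),a\rangle\ge-4\varepsilon,$$

and hence

$$\langle Tu,w\rangle\ge N(s,w)-8\varepsilon.\tag{3.10}$$

Finally, since $u\in tK$, monotonicity at $\sigma(a+w)$ and $u$ gives

$$\sigma\langle T(\sigma(a+w))-Tu,a+w\rangle\ge\langle T(\sigma(a+w))-Tu,u\rangle\ge-2t.$$

As $t\le\varepsilon\sigma$, we obtain

$$N(\sigma,a+w)\ge\langle Tu,a+w\rangle-2\varepsilon.\tag{3.11}$$

Inequalities (3.9)–(3.11) prove (3.5).

*Step 3.* By (3.3), there is $s_0\in(0,1]$ with

$$N(s_0,v)<\eta/2.\tag{3.12}$$

For $k\ge1$, put $\varepsilon_k=2^{-k}\eta/28$, and let $s_k$ be the number given by Step 2 for $\sigma=s_{k-1}$ and $\varepsilon=\varepsilon_k$.

Next, set $n_0=m_0=0$ and choose indices recursively. Take $n_k>\max\{n_{k-1},m_{k-1}\}$ so large that (3.4) holds with $s=s_k$, $\varepsilon=\varepsilon_k$, and $n=n_k$. Then let $m_k$ be the index given by Step 2 for $\sigma=s_{k-1}$, $\varepsilon=\varepsilon_k$, and $n=n_k$.

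Let $\lambda_1,\dots,\lambda_l\ge0$ have sum one, and put

$$w_k=\sum_{j=k}^l\lambda_jv_{n_j},\qquad w_{l+1}=0.$$

Then $w_{k+1}\in\mu V_{m_k}$ with $\mu=\sum_{j>k}\lambda_j$. By (3.5) and (3.4),

$$N(s_{k-1},w_k)\ge\lambda_k\eta+N(s_k,w_{k+1})-14\varepsilon_k,\quad1\le k\le l.$$

Summing over $k$ gives $N(s_0,w_1)\ge\eta/2$. Thus

$$N(s_0,w)\ge\eta/2\quad\forall w\in\operatorname{conv}\{v_{n_k}:k\ge1\}.\tag{3.13}$$

By Mazur's theorem, this convex hull contains a sequence $w^{(i)}\to v$. The sequence $T(s_0w^{(i)})$ is bounded and converges weak\* to $T(s_0v)$, so $N(s_0,w^{(i)})\to N(s_0,v)$. Hence (3.13) contradicts (3.12), and (3.1) is proved.

*Step 4.* We return to the original mapping $T$ and let $x_n\to x$ in $C$. In case (i), the points $v_n=Tx_n$ lie in $C$ and converge weakly to $Tx\in C$. Therefore (3.1) gives

$$\limsup_{n\to\infty}\|Tx_n-Tx\|^2=\limsup_{n\to\infty}\big(\langle Tx_n-Tx,v_n\rangle-\langle Tx_n-Tx,Tx\rangle\big)\le0.$$

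In case (ii), take a ball $\mathbb B(v,\rho)\subset C$ with $\rho>0$. If the bounded sequence $y_n=Tx_n-Tx$ does not tend to zero, we may assume that $\|y_n\|\to\eta>0$. With $n_i$ and $z_i$ as in Lemma 2.1, the points $v+\rho z_i\in C$ converge weakly to $v$, while

$$\langle y_{n_i},v+\rho z_i\rangle\to\rho\eta/2>0.$$

This contradicts (3.1). □

**Corollary 3.2.** *Let $C\subset H$ be nonempty, closed, and convex. Let $g$ satisfy (1.1), let $A:C\to H$ be $\alpha$-inverse strongly $g$-monotone, and let $S:C\to C$ be nonexpansive. Then $g$ is a homeomorphism of $C$ in the norm topology, and $A$ is continuous. If the solution set $\Omega$ of (GVF) is nonempty, then it is homeomorphic to a closed convex set and is a retract of $C$.*

*Proof.* The mapping $g$ is continuous by Theorem 3.1(i), and $g^{-1}$ is Lipschitz by strong monotonicity. By (2.3), $\|Ax-Ay\|\le\alpha^{-1}\|g(x)-g(y)\|$, so $A$ is continuous.

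Write $P_E$ for the metric projection onto a nonempty closed convex set $E$. By (2.3), $P_C(I-\alpha Ag^{-1})$ is nonexpansive on $C$. Hence

$$g(\Omega)=\operatorname{Fix}(S)\cap\operatorname{Fix}\big(P_C(I-\alpha Ag^{-1})\big)$$

is closed and convex, and $g^{-1}P_{g(\Omega)}g$ is a continuous retraction of $C$ onto $\Omega$. □

**Theorem 3.3.** *For a real Banach space $X$, the following are equivalent:*

(i) *$X$ does not contain $\ell^1$;*

(ii) *every weakly continuous monotone mapping $T:X\to X^*$ is continuous.*

*Proof.* Theorem 3.1 shows that (i) implies (ii). For the converse, given $u\in\ell^2$, let $T_0u$ be the maximizer over the closed unit ball of

$$\psi_u(c)=\langle u,c\rangle-\frac12\sum_{k\ge1}\frac{c_k^2}{k}.\tag{3.14}$$

It exists and is unique, since $\psi_u$ is weakly upper semicontinuous and strictly concave. Adding the inequalities $\psi_u(T_0u)\ge\psi_u(T_0u')$ and $\psi_{u'}(T_0u')\ge\psi_{u'}(T_0u)$ shows that $T_0$ is monotone. If $u_n\to u$, then $\psi_{u_n}\to\psi_u$ uniformly on the ball, so every weak cluster point of $\{T_0u_n\}$ maximizes $\psi_u$. Thus $T_0$ is demicontinuous. Directly from (3.14),

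$$T_00=0,\qquad T_0(e_n/n)=e_n.\tag{3.15}$$

Now suppose that $X$ contains $\ell^1$, and take $Q$ and $f_n$ from Lemma 2.2. The mapping $T=Q^*T_0Q$ is monotone and weakly continuous, and $T0=0$. However, $\{f_n\}$ is bounded and $\langle T(f_n/n),f_n\rangle=1$. Hence $T$ is discontinuous at zero. □

*Example 3.4.* None of weak continuity, monotonicity, and the condition $T(C)\subset C$ can be omitted from Theorem 3.1(i).

(a) By Lemma 2.3 and (3.15), $I+T_0$ is a demicontinuous strongly monotone bijection of $\ell^2$ that is discontinuous at zero.

(b) Let $\phi_n:\mathbb R\to[0,1]$ be continuous, vanish outside $(1/(n+1),1/n)$, and attain the value one. Put $W(u)=\sum_n\phi_n(u_1)e_{n+1}$ for $u\in\ell^2$. This mapping is bounded and has weakly continuous coordinates, so it is weakly continuous. It is discontinuous at zero.

(c) On $C=\mathbb Re_1$, the mapping $I+W:C\to\ell^2$ is strongly monotone, weakly continuous, and discontinuous. This also shows that the interior condition cannot be omitted from Theorem 3.1(ii).

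At interior points, the continuity theorem has a quantitative version.

**Theorem 3.5.** *Suppose that $X$ does not contain $\ell^1$ and has upper $p$-estimates with constant $D$. Put $\theta=(p-1)/(p+1)$. Let $r>0$, let $T:\mathbb B(x,r)\to X^*$ be monotone and weakly continuous, and suppose that $\|Tu-Tx\|\le M$ on this ball. If $x_n\in\mathbb B(x,r)$ and $x_n\rightharpoonup x$, then*

$$\limsup_{n\to\infty}\|Tx_n-Tx\|\le8DM\Big(\frac{4D}{r}\limsup_{n\to\infty}\|x_n-x\|\Big)^{\theta}.\tag{3.16}$$

*In particular, in a Hilbert space,*

$$\limsup_{n\to\infty}\|Tx_n-Tx\|\le13M\Big(\frac1r\limsup_{n\to\infty}\|x_n-x\|\Big)^{1/3}.\tag{3.17}$$

*The exponent $\theta$ cannot be increased in $\ell^p$, $1<p<\infty$. In $\ell^2$, it cannot be increased even for mappings satisfying (1.1) with $C=\ell^2$.*

*Proof.* First, we prove (3.16). Assume that $x=0$ and $T0=0$. Let $\eta=\limsup_n\|Tx_n\|$, and fix $t>\limsup_n\|x_n\|$. It suffices to show that

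$$\eta\le8DM(4Dt/r)^\theta.\tag{3.18}$$

This is clear if $4Dt>r$. Otherwise, let $k\ge1$ be the largest integer with $4Dtk^{1+1/p}\le r$.

Passing to subsequences and using Lemma 2.1, we may assume that $\|x_n\|\le t$, that $\|Tx_n\|\to\eta$, and that

$$\langle Tx_n,z_n\rangle\to\eta/2$$

for a weakly null sequence $\{z_n\}\subset\mathbb B(0,1)$. We may also assume that both $\{x_n/t\}$ and $\{z_n\}$ satisfy (2.4).

For a set $F=\{n_1<\cdots<n_j\}$ with $1\le j\le k$, define

$$d_F=\sum_{i=1}^jz_{n_i},\qquad b_F=\sum_{i=1}^j\big(x_{n_i}+4t(i-1)z_{n_i}\big).$$

By (2.4),

$$\|d_F\|\le Dj^{1/p},\qquad\|b_F\|\le Dt(4j-3)j^{1/p}\le r.\tag{3.19}$$

Thus the numbers

$$\beta_j=\lim_{m\to\infty}\sup\{\langle Tb_F,d_F\rangle:|F|=j,\ \min F\ge m\}$$

are well defined and finite, and $\beta_1=\eta/2$. We claim that

$$\beta_{j+1}\ge\beta_j+\eta/4,\quad1\le j<k.\tag{3.20}$$

Choose sets $F_m$ with $|F_m|=j$, $\min F_m\ge m$, and $\langle Tb_{F_m},d_{F_m}\rangle\to\beta_j$. Fix $n$, and put $G_m=\{n\}\cup F_m$ for $m>n$. Then

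$$b_{G_m}-b_{F_m}=x_n+4td_{F_m},\qquad d_{G_m}=z_n+d_{F_m}.$$

Monotonicity at $b_{G_m}$ and $b_{F_m}$ therefore gives

$$\langle Tb_{G_m},d_{G_m}\rangle\ge\langle Tb_{G_m},z_n\rangle+\langle Tb_{F_m},d_{F_m}\rangle-\frac1{4t}\langle Tb_{G_m}-Tb_{F_m},x_n\rangle.$$

As $m\to\infty$, we have $b_{F_m}\rightharpoonup0$ and $b_{G_m}\rightharpoonup x_n$. By weak continuity and $\|x_n\|\le t$,

$$\liminf_{m\to\infty}\langle Tb_{G_m},d_{G_m}\rangle\ge\langle Tx_n,z_n\rangle+\beta_j-\tfrac14\|Tx_n\|.$$

Since $\min G_m=n$, letting $n\to\infty$ proves (3.20).

From (3.19) and (3.20), we obtain $k\eta/4\le\beta_k\le MDk^{1/p}$. The maximality of $k$ gives

$$2k\ge k+1>\big(r/(4Dt)\big)^{p/(p+1)}.$$

These two estimates imply (3.18). In a Hilbert space we take $p=2$, let $D\downarrow1$, and use $8\cdot4^{1/3}<13$ to obtain (3.17).

Next, we prove optimality. Let $q=p/(p-1)$ and $\varphi(\tau)=|\tau|^{q-1}\operatorname{sgn}\tau$, so that $\theta=1/(2q-1)$. For $u\in\ell^p$, define $c=Tu$ recursively by

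$$\varphi(c_k)\,s_k=u_k,\qquad s_k=\sum_{i\le k}|c_i|^q.\tag{3.21}$$

Given $c_1,\dots,c_{k-1}$, the expression $\varphi(c_k)s_k$ is a strictly increasing surjective function of $c_k$, and it is jointly continuous in $c_1,\dots,c_k$. Hence $c_k$ is a well-defined continuous function of $u_1,\dots,u_k$.

We use twice the classical identity

$$\sum_{k\le n}\Delta_k\sum_{i\le k}\Delta_i=\frac12\Big(\sum_{k\le n}\Delta_k\Big)^2+\frac12\sum_{k\le n}\Delta_k^2.\tag{3.22}$$

With $\Delta_k=|c_k|^q$, it gives

$$\tfrac12s_n^2\le\sum_{k\le n}u_kc_k\le\|u\|_p\,s_n^{1/q}.$$

So $Tu\in\ell^q$ and $\|Tu\|_q\le(2\|u\|_p)^\theta$. Since each coordinate of $Tu$ depends continuously on finitely many coordinates of $u$, it follows that $T$ is weakly continuous.

Now let $c'=Tu'$, with partial sums $s_k'$, and put $\Delta_k=|c_k|^q-|c_k'|^q$. Convexity of $|\tau|^q/q$ gives

$$\varphi(c_k)(c_k-c_k')\ge\Delta_k/q\ge\varphi(c_k')(c_k-c_k').$$

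Since $s_k,s_k'\ge0$, we obtain

$$(u_k-u_k')(c_k-c_k')\ge\frac{(s_k-s_k')\Delta_k}{q}=\frac{\Delta_k}{q}\sum_{i\le k}\Delta_i.$$

Summing and using (3.22) shows that $T$ is monotone.

Finally, for each $t>0$,

$$te_n\rightharpoonup0,\qquad T0=0,\qquad T(te_n)=t^\theta e_n.$$

Letting $t\downarrow0$ rules out every exponent larger than $\theta$, whatever the constant. For $p=2$, the mapping $g=I+T$ satisfies (1.1) by Lemma 2.3, and $\|g(te_n)-g(0)\|=t+t^{1/3}$. □

*Example 3.6.* Estimate (3.17) compares a sequence with its weak limit, and it cannot be strengthened to local uniform continuity. Let $\{h_k\}$ be a positive sequence in which every number $2^{-j}$, $j\ge1$, occurs infinitely often. Define $T$ on $\ell^2$ by

$$(Tu)_k=\min\big\{h_k,\ k\max\{u_k-h_k,0\}\big\}.$$

Each coordinate is continuous and nondecreasing in $u_k$, and $\|Tu\|\le\|u\|$. Thus $T$ is monotone and weakly continuous, and $g=I+T$ satisfies (1.1).

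Given $x\in\ell^2$ and $h=2^{-j}$, take a large $k$ with $h_k=h$. Replace the $k$th coordinate of $x$ first by $h$ and then by $h+h/k$. The two resulting points lie in $\mathbb B(x,3h)$ and are at distance $h/k$, while their images under $g$ are at distance at least $h$. Hence $g$ is not uniformly continuous on any ball.

The constant in (3.17) does not depend on the operator. We can therefore pass to multivalued operators by approximation.

**Corollary 3.7.** *Let $B:H\to2^H$ be maximal monotone, with sequentially weakly closed graph in $H\times H$. If $x_n\to x\in\operatorname{int}\operatorname{dom}B$ and $y_n\in Bx_n$, then a subsequence of $\{y_n\}$ converges strongly to a point of $Bx$. In particular, $Bx$ is norm compact.*

*Proof.* By Lemma 2.3(iii), there are $r,M>0$ such that $\mathbb B(x,2r)\subset\operatorname{dom}B$ and all values of $B$ on this ball have norm at most $M$. Passing to a subsequence, we have $\|y_n\|\le M$ and $y_n\rightharpoonup y\in Bx$.

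If $u_n\rightharpoonup u$, then $\{J_\lambda u_n\}$ is bounded, and each of its weak subsequential limits $z$ satisfies $(u-z)/\lambda\in Bz$, that is, $z=J_\lambda u$. Thus $J_\lambda$ and $B_\lambda$ are weakly continuous.

Let $0<\lambda<r/(2M)$. By Lemma 2.3(ii), $B_\lambda$ is bounded by $M$ on $\mathbb B(x+\lambda y,r)$. The points $x_n+\lambda y_n$ converge weakly to the center of this ball, and the upper limit of their distances to it is at most $2\lambda M<r$. Applying (3.17) to $B_\lambda$, we get

$$\limsup_{n\to\infty}\|y_n-y\|\le26M(2\lambda M/r)^{1/3}.$$

Letting $\lambda\downarrow0$ gives $y_n\to y$. The choice $x_n=x$ shows that $Bx$ is compact. □

**Corollary 3.8.** *Let $A:H\to H$ be monotone and weakly continuous, and suppose that*

$$\liminf_{\|x\|\to\infty}\|Ax\|>0.\tag{3.23}$$

*Then every sequence with $Ax_n\to0$ has a subsequence converging strongly to a zero of $A$. In particular, $A^{-1}0$ is norm compact. If $A^{-1}0\ne\emptyset$, then for every $\lambda>0$ and $x_0\in H$ the proximal point sequence $x_{n+1}=(I+\lambda A)^{-1}x_n$ converges strongly to a zero of $A$.*

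*Proof.* The operator $B=A^{-1}$ is maximal monotone and has sequentially weakly closed graph. By (3.23), it is locally bounded at zero. If $Ax_n\to0$, then $0\in\overline{\operatorname{dom}B}$, so $0\in\operatorname{int}\operatorname{dom}B$ by Lemma 2.3(iii). Since $x_n\in B(Ax_n)$, Corollary 3.7 gives the first assertion, and hence the compactness of $A^{-1}0$.

If $A$ has a zero, then by Rockafellar's theorem [14] the proximal point sequence converges weakly to a zero of $A$ and satisfies $x_{n+1}-x_n\to0$. Hence $Ax_{n+1}=(x_n-x_{n+1})/\lambda\to0$. By the first assertion, every subsequence has a further subsequence converging strongly, necessarily to the weak limit. So the whole sequence converges strongly. □
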